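\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\ball}{\mathbf{in}}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{The Actuator Cost of Locality in Data-driven\\ Model Predictive Control on Sparse Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven distributed and localized Model Predictive Control (MPC) builds its predictions from combinations of recorded trajectories that vanish on the boundary of a $d$-hop neighborhood. We ask what it costs for such combinations to exist. We first show that, if the input matrix is block diagonal and the locality constraint is feasible, then localized and centralized MPC have the same feasible trajectories from every state that is nonzero at each actuated subsystem. We then count the actuators that feasibility requires on an Erd\H{o}s--R\'enyi network with $N$ subsystems and large constant mean degree $\Delta$. Here the subsystems are coupled through scalar channels of a common relative degree $r$, which an actuator can override, as in swing dynamics. With high probability, for all nonzero coupling weights, all radii $1\le d\le\frac13\log_\Delta N$ and all horizons $T>rd$, the largest number of subsystems that can be left unactuated is $(\gamma_d+o_\Delta(1))N\ln\Delta/\Delta$. The constants are $\gamma_1=\gamma_2=\gamma_3=2$, $\gamma_4=1+\sqrt2$, $\gamma_5=8/3$, $\gamma_6=1+\sqrt3$, and $\gamma_d=2+\sqrt{2-2/\lfloor (d-3)/2\rfloor}$ for $d\ge7$. No amount of data lowers this requirement.
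\end{abstract}

\section{Introduction}

Localized predictive controllers scale to large networks because each subsystem plans only for a neighborhood of radius $d$. In the data-driven scheme of \citet{d3lmpc}, called D$^3$LMPC, the plan of a subsystem is a linear combination of recorded trajectories that vanishes on the boundary of its neighborhood. The scheme is analyzed under the assumption that such plans exist for some small $d$, and the radius is presented as a way to trade data and computation for performance. In this paper we ask what each additional hop buys. We find that at almost every state it buys no performance once the locality constraint is feasible. It does allow some actuators to be removed, and for a class of sparse random networks we determine how many, radius by radius.

\textbf{Prior work:}
Locality constraints on closed-loop maps come from System Level Synthesis (SLS) \citep{wang2019,anderson2019}, which \citet{xue2021} combined with the fundamental lemma of \citet{willems2005}. It has long been understood that these constraints need sufficiently dense actuation \citep{wang2019}, and sparse architectures have been computed by convex regularization \citep{wang2018}. Recent near-optimality guarantees for exactly localized controllers assume an additional local deadbeat certificate \citep{zhou2026}. \citet{li2023} and \citet{conger2024} give rank conditions under which locality causes no loss. The former observe in simulations that feasible constraints typically satisfy their condition, and ask when feasibility implies it.

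Confining a single disturbance is a decoupling problem, for which structured systems theory gives graph tests that hold for generic parameters \citep{dion2003}. \citet{lebon2025} minimize the number of actuators for given disturbances and targets, among placements that cut every path from the former to the latter. Our problem requires one placement to serve all $N$ sources, and cuts turn out to be suboptimal for it. The placements we use extend zero forcing sets of bounded propagation time \citep{hogben2012}. Zero forcing is known to imply controllability \citep{monshizadeh2014}. The closest mathematical work is that of \citet{kks2019}. They prove that a smallest zero forcing set of $G(N,p)$ omits $(2+\sqrt2+o(1))\ln(Np)/p$ vertices when $\ln^2N/\sqrt N\le p=o(1)$, and their upper bound on this number also covers large constant mean degree. The constant $2+\sqrt2$, which is the limit of our $\gamma_d$, is theirs. So is the idea of counting a triangular pattern of non-edges after discarding its two ends. We also use the method of \citet{frieze1990}, in which concentration amplifies a weak second moment bound. We are not aware of a published sharp actuator count for localizability on random networks, at any radius.

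\textbf{Contributions:}
Theorem~\ref{thm:lossless} gives an answer to the question of \citet{li2023}: with a block-diagonal input matrix, a feasible locality constraint removes no trajectory from a state that is nonzero at every actuated subsystem. Our main result, Theorem~\ref{thm:main}, concerns networks with scalar coupling of a common relative degree $r$ (Assumption~\ref{ass:scalar}) on the random graph $G(N,\Delta/N)$, with $\Delta$ a large constant. For $1\le d\le\frac13\log_\Delta N$ and $T>rd$, it determines the leading constant $\gamma_d$ in the largest number of unactuated subsystems. Shorter horizons need no actuators. The result holds for all nonzero weights at once, so no tuning of the couplings improves the constant. The key step is a necessary condition for localizability on tree-like neighborhoods that keeps exact account of the radius. We also show that, in the same setting, placements based on cuts achieve only the constant $2$, so they are asymptotically optimal precisely when $d\le3$.

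\textbf{Paper structure:}
\S\ref{sec:problem} states the problem. \S\ref{sec:sls} relates localizability to data and to performance. \S\ref{sec:graph} gives one sufficient and one necessary graph condition. \S\ref{sec:random} shows that the two give the same count on sparse random networks. \S\ref{sec:examples} contains examples, and \S\ref{sec:conclusion} concludes.

\textbf{Notation:}
We write $[x]_i$ and $[A]_{ij}$ for the blocks that belong to subsystems $i$ and $j$, and $i\sim j$ for adjacency. The set of nodes within distance $d$ of $i$ is $\ball_i(d)$. The block Hankel matrix of depth $L$ of a signal $\tilde{\mathbf x}$ is $H_L(\tilde{\mathbf x})$. For a formal power series $y$ in $q$, $\ord y$ is the least exponent with a nonzero coefficient, with $\ord0=\infty$. The symbol $O(q^T)$ stands for a series of order at least $T$. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$ with $\Delta$ fixed, and $o_\Delta(1)$ tends to zero as $\Delta\to\infty$.

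\section{Problem Formulation}\label{sec:problem}

Let $\mc G=(\mc V,\mc E)$ be an undirected graph on $N$ nodes, each of which carries a subsystem
\begin{equation}\label{eq:dyn}
[x(t+1)]_i=[A]_{ii}[x(t)]_i+\sum_{j\sim i}[A]_{ij}[x(t)]_j+[B]_{ii}[u(t)]_i .
\end{equation}
The designer selects a set $\mc A\subseteq\mc V$ of \emph{actuated} nodes. At the remaining nodes, $\mc R=\mc V\setminus\mc A$, the input term is absent. A trajectory of horizon $T$ consists of states $x(0),\dots,x(T)$ and inputs $u(0),\dots,u(T-1)$ that satisfy \eqref{eq:dyn}.

\begin{definition}
A trajectory is \emph{$d$-localized at $i$} if $x(0)$ vanishes outside $\{i\}$, every $x(t)$ vanishes outside $\ball_i(d)$, and every $u(t)$ vanishes outside $\ball_i(d+1)$. The network is \emph{$(d,T)$-localizable} if, for every $i$ and every value of $[x(0)]_i$, there is such a trajectory of horizon $T$.
\end{definition}

This is $d$-localizability in the sense of \citet{d3lmpc}, with the horizon made explicit. By linearity, it says that there is a \emph{$d$-localized system response} $\mathbf\Phi=[\mathbf\Phi^1\ \cdots\ \mathbf\Phi^N]$, that is, a matrix whose block $\mathbf\Phi^i$ maps each $\xi$ to a trajectory that is $d$-localized at $i$ and has $[x(0)]_i=\xi$. Given a cost $J$ and a constraint set $\mc C$, the localized MPC problem at state $x_0$ is
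\begin{equation}\label{eq:mpc}
\underset{\mathbf\Phi}{\text{minimize}}\quad J(\mathbf\Phi x_0)\qquad
\text{s.t.}\quad \mathbf\Phi x_0\in\mc C,\quad \mathbf\Phi\text{ is a $d$-localized system response}.
\end{equation}
Centralized MPC minimizes $J$ over all trajectories in $\mc C$ that start at $x_0$.

To count actuators, we work with the following class of couplings.

\begin{assumption}\label{ass:scalar}
There are vectors $b_i,c_i$, nonzero real weights $k_{ij}$ for $i\sim j$, and an integer $r\ge1$ such that:
\begin{enumerate}[(i)]
\item $[A]_{ij}=k_{ij}b_ic_j^\top$ whenever $i\sim j$;
\item $b_i$ lies in the range of $[B]_{ii}$ for every $i$;
\item the series $h_i=\sum_{t\ge1}c_i^\top[A]_{ii}^{\,t-1}b_i\,q^t$ has order $r$ for every $i$.
\end{enumerate}
\end{assumption}

The subsystems may differ in dimension and in dynamics, and the weights need not be symmetric. Scalar subsystems have $r=1$. The swing dynamics simulated by \citet{d3lmpc} have $b_i=[0\ 1]^\top$, $c_i=[1\ 0]^\top$ and $r=2$. We write $K=(k_{ij})$, with zero entries off the edges. Our goal is to determine
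\[
R^\star(d,T):=\max\big\{|\mc R|:\ \text{the network with actuated set $\mc V\setminus\mc R$ is $(d,T)$-localizable}\big\}.
\]

\begin{remark}
With zero input and an initial state supported on $\{i\}$, the output $c_j^\top[x]_j$ at distance $\ell$ from $i$ is zero before time $r\ell$. The states outside $\ball_i(d)$ are therefore zero through time $rd$. Hence $R^\star(d,T)=N$ for $T\le rd$, and only $T>rd$ is of interest.
\end{remark}

\section{Localized Data-driven System Level Synthesis}\label{sec:sls}

In this section we explain why localizability decides both the feasibility and the performance of the data-driven scheme. We then translate it into equations between power series. The first two subsections do not use Assumption~\ref{ass:scalar}.

\subsection{Boundary Constraints on Local Data}

Let $(\tilde{\mathbf x},\tilde{\mathbf u})$ be noise-free data and let $L=T+1$. If there are several records, their Hankel matrices are placed side by side. With $H_1$ the first block row of $H_L$, and $I^i$ the $i$-th block column of the identity, D$^3$LMPC optimizes over matrices $\mathbf G^i$ that satisfy
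\begin{equation}\label{eq:data}
\begin{aligned}
H_1([\tilde{\mathbf x}]_{\ball_i(d+1)})\mathbf G^i&=I^i,\\
H_L([\tilde{\mathbf x}]_j)\mathbf G^i&=0\quad\text{if }\dist(i,j)\in\{d+1,d+2\},\\
H_L([\tilde{\mathbf u}]_j)\mathbf G^i&=0\quad\text{if }\dist(i,j)=d+2 .
\end{aligned}
\end{equation}
It sets $\mathbf\Phi^i$ equal to $H_L(\tilde{\mathbf x},\tilde{\mathbf u})\mathbf G^i$ on $\ball_i(d+1)$ and to zero elsewhere. The input at time $T$ plays no role, and we discard it. Call the data \emph{complete} if their windows of length $L$ span all such windows of the network. This holds, for example, for a controllable network with $n$ states whose input is persistently exciting of order $n+L$ \citep{willems2005}. The next lemma restates the part of \citet[Lemmas 3 and 4]{d3lmpc} that we need.

\begin{lemma}\label{lem:data}
For any data, solutions of \eqref{eq:data} for $i=1,\dots,N$ define a $d$-localized system response. For complete data, every $d$-localized system response arises in this way.
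\end{lemma}

\begin{proof}
Each column of $H_L(\tilde{\mathbf x},\tilde{\mathbf u})\mathbf G^i$ is a trajectory of the whole network. Set its states and inputs to zero outside $\ball_i(d+1)$. This changes no state within distance $d+2$ of $i$, so \eqref{eq:dyn} still holds on $\ball_i(d+1)$. At every other node, all terms of \eqref{eq:dyn} are zero. Conversely, complete data represent each column of a localized $\mathbf\Phi^i$, extended by a zero input at time $T$, and the coefficients satisfy \eqref{eq:data}.
\end{proof}

\subsection{Performance under a Feasible Locality Constraint}

\begin{theorem}\label{thm:lossless}
Suppose that the network \eqref{eq:dyn} is $(d,T)$-localizable and that $[x_0]_j\ne0$ for all $j\in\mc A$. Then every trajectory of horizon $T$ from $x_0$ equals $\mathbf\Phi x_0$ for some $d$-localized system response $\mathbf\Phi$. In particular, \eqref{eq:mpc} and centralized MPC have the same feasible and optimal trajectories.
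\end{theorem}

\begin{proof}
Fix a $d$-localized response $\mathbf\Psi$. Take $j\in\mc A$, a time $0\le\tau<T$, and a value $\omega$ of $[u]_j$. Start the network at rest, apply no input before $\tau$, and at time $\tau$ apply only $[u]_j=\omega$. Then $x(\tau+1)$ vanishes outside $\{j\}$. Continue with the trajectory $\mathbf\Psi^j[B]_{jj}\omega$, shifted to start at $\tau+1$ and cut off at $T$. The result is $d$-localized at $j$.

By matching the inputs at times $0,1,\dots,T-1$ in turn, we can write any trajectory with zero initial state as a sum of these. Hence any trajectory from $x_0$ has the form $\mathbf\Psi x_0+\sum_{j\in\mc A}\mathbf w^j$, where $\mathbf w^j$ is $d$-localized at $j$ and starts at zero. It remains to set $\mathbf\Phi^j=\mathbf\Psi^j+\mathbf w^j[x_0]_j^\top/\|[x_0]_j\|^2$ for $j\in\mc A$, and $\mathbf\Phi^j=\mathbf\Psi^j$ otherwise.
\end{proof}

Thus, among feasible radii, the optimal value of \eqref{eq:mpc} can depend on $d$ only at states that vanish at some actuated subsystem. By Lemma~\ref{lem:data}, the same is true of D$^3$LMPC with complete data. The rest of the paper is about feasibility.

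\subsection{A Power Series Description}

From now on Assumption~\ref{ass:scalar} is in force. Fix a source $i$ and an initial value $\xi$ of $[x]_i$. Let $f_i=\sum_{t\ge0}c_i^\top[A]_{ii}^{\,t}\xi\,q^t$, and let $f_j=0$ for $j\ne i$.

\begin{lemma}\label{lem:series}
\begin{enumerate}[(a)]
\item Let $y$ be a vector of power series that vanishes outside $\ball_i(d)$. Suppose that $\ord(y_j-f_j)\ge r$ for $j\in\mc A$ and that $y_j-f_j=h_j(Ky)_j$ for $j\in\mc R$. Then, for every horizon, there is a trajectory from $\xi$ that is $d$-localized at $i$.
\item Suppose that some trajectory of horizon $T\ge1$ from $\xi$ is $d$-localized at $i$. Then there is a vector $y$ of power series that vanishes outside $\ball_i(d)$, has the same constant term as $f$, and satisfies
\begin{equation}\label{eq:row}
y_j=h_j\big((Ky)_j+O(q^T)\big)\qquad\text{for all }j\in\mc R\setminus\{i\}.
\end{equation}
\end{enumerate}
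\end{lemma}

\begin{proof}
When subsystem $j$ is driven through $b_j$ by a scalar signal with series $\nu_j$, its output $c_j^\top[x]_j$ has series $f_j+h_j\nu_j$.

(a) Each $\nu_j=(y_j-f_j)/h_j$ is a power series. Drive every subsystem $j$ by $\nu_j$, so that the outputs are $y$. For $j\in\mc R$ we have $\nu_j=(Ky)_j$. For $j\in\mc A$, choose the input of least norm with $[B]_{jj}[u]_j=b_j(\nu_j-(Ky)_j)$ at each time. Then \eqref{eq:dyn} holds. Outside $\ball_i(d)$ we have $\nu_j=0$, so the states vanish there. Outside $\ball_i(d+1)$ we also have $(Ky)_j=0$, so the inputs vanish.

(b) For $j\in\mc A\cup\{i\}$, let $y_j=\sum_{t\le T}c_j^\top[x(t)]_jq^t$. For the other $j$, let $y_j=h_j\nu_j$, where $\nu_j=\sum_{t<T}\sum_lk_{jl}c_l^\top[x(t)]_lq^t$. In both cases the coefficients of $y_j$ are the true outputs through time $T$, which gives \eqref{eq:row}. An unactuated subsystem whose state is zero through time $T$ has $b_j\nu_j=0$, and hence $\nu_j=0$. This gives the claim on the support.
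\end{proof}

\section{Graph Conditions for Localizability}\label{sec:graph}

In this section we give two conditions on $(\mc G,\mc A)$, one sufficient and one necessary. Neither involves the weights.

\subsection{A Sufficient Condition}

An actuated node can hold itself at zero. It can also hold an unactuated neighbor at zero, by sending it a signal that cancels everything else the neighbor receives. This signal disturbs its other unactuated neighbors, which must be protected in turn. The following structure makes the process stop.

\begin{definition}
For $m\ge0$, an \emph{$m$-cascade} consists of disjoint, possibly empty, sets of nodes $\mc S_1,\dots,\mc S_m$, $\mc R_1,\dots,\mc R_m$ and $\mc P$ such that:
\begin{enumerate}[(i)]
\item the edges between $\mc S_g$ and $\mc R_g$ form a perfect matching;
\item no edge joins $\mc S_g$ to $\mc R_{g+1}\cup\dots\cup\mc R_m\cup\mc P$;
\item no edge has both ends in $\mc P$.
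\end{enumerate}
Its \emph{size} is $|\mc R_1\cup\dots\cup\mc R_m\cup\mc P|$. It is \emph{pure} if $\mc P=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:cascade}
Given an $m$-cascade, let $\mc R=\mc R_1\cup\dots\cup\mc R_m\cup\mc P$. Then the network is $(d,T)$-localizable for every $T$, with $d=1$ if $m=0$, with $d=2m+1$ if the cascade is pure, and with $d=2m+2$ in general.
\end{lemma}

\begin{proof}
For $j\in\mc R_g$, let $j'\in\mc S_g$ be its partner and $e_{j'}$ the corresponding unit vector. Define real vectors by induction on $g$:
\[
\zeta^j=\frac1{k_{jj'}}\Big(e_{j'}-\sum_{l\in\mc R_1\cup\dots\cup\mc R_{g-1}}k_{lj'}\,\zeta^l\Big).
\]
By (i), (ii) and induction, $\zeta^j$ is supported on $\mc A\cap\ball_j(2g-1)$, and $K\zeta^j$ equals one at $j$ and zero on $\mc R\setminus\{j\}$.

Fix $i$ and $\xi$. Let $\mc X_0=\mc R\cap\ball_i(1)$. Let $\mc X$ consist of $i$, the nodes of $\mc X_0$, and the nodes of $\mc P$ adjacent to $\mc X_0$. Since each $h_j$ has positive order, there is a unique vector $y^0$ of power series supported on $\mc X$ with $y^0_j=f_j+h_j(Ky^0)_j$ for all $j\in\mc X$. Its entries other than $y^0_i$ have order at least $r$.

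Let $\mc Y$ be the set of nodes of $\mc R\setminus\mc X$ that have a neighbor in $\mc X$, and take $l\in\mc Y$. This node is not adjacent to $i$, so $\ord(Ky^0)_l\ge r$. It is not in $\mc P$, by (iii) and the definition of $\mc X$. It is within distance $3$ of $i$, and within distance $2$ if the cascade is pure. Put
\[
y=y^0-\sum_{l\in\mc Y}(Ky^0)_l\,\zeta^l .
\]
The correction is supported on $\mc A$ and has order at least $r$. It leaves $Ky^0$ unchanged on $\mc R\cap\mc X$, and it gives $Ky=0$ on $\mc R\setminus\mc X$, where $y=f=0$. Thus Lemma~\ref{lem:series}(a) applies. For $m\ge1$, the support of $y$ has radius at most $2m+2$, and at most $2m+1$ in the pure case. For $m=0$, we have $\mc Y=\emptyset$ and $\mc X\subseteq\ball_i(1)$.
\end{proof}

\subsection{A Necessary Condition}

An arbitrary localizable placement need not be a cascade. We will show that on tree-like neighborhoods it still has a layered structure, with a number of layers fixed by $d$. The layers come from a recursion on directed edges, in the spirit of the leaf-removal analysis of matchings by \citet{karp1981}.

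\begin{definition}\label{def:messages}
For $v\sim w$, write $(v|w)$ for the node $v$ as seen from $w$. No pair is $(-1)$-open, $(-1)$-free or $(-1)$-absorbing. For an integer $\rho\ge0$, the pair $(v|w)$ is
\begin{itemize}
\item \emph{$\rho$-open} if $(j|v)$ is $(\rho-1)$-absorbing for every unactuated neighbor $j\ne w$ of $v$;
\item \emph{$\rho$-free} if it is $\rho$-open, and either $v\in\mc A$ or $(j|v)$ is $(\rho-1)$-free for some neighbor $j\ne w$;
\item \emph{$\rho$-absorbing} if it is $\rho$-open, or $(j|v)$ is $(\rho-1)$-free for some neighbor $j\ne w$.
\end{itemize}
\end{definition}

Informally, with $\rho$ hops of room behind it, an open node may be nonzero, a free node can be steered, and an absorbing node can accept a signal from $w$. By induction, each property persists as $\rho$ grows. Let $\psi(v|w)$, $\varphi(v|w)$ and $\beta(v|w)$ be the least $\rho$ for which $(v|w)$ is open, free and absorbing, respectively, or $\infty$ if there is none. With $j$ ranging over the neighbors of $v$ other than $w$, and with $\max\emptyset=-1$ and $\min\emptyset=\infty$, we have
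\begin{equation}\label{eq:rec}
\begin{aligned}
\psi(v|w)&=1+\max_{j\in\mc R}\beta(j|v),\qquad
\beta(v|w)=\min\big\{\psi(v|w),\,1+\min_j\varphi(j|v)\big\},\\
\varphi(v|w)&=\begin{cases}\psi(v|w),&v\in\mc A,\\
\max\big\{\psi(v|w),\,1+\min_j\varphi(j|v)\big\},&v\in\mc R.\end{cases}
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:tree}
Suppose that the network is $(d,T)$-localizable with $d\ge1$ and $T>rd$, and that $\ball_i(d+1)$ induces a tree. Then $\psi(v|i)\le d-1$ for every unactuated neighbor $v$ of $i$.
\end{lemma}

\begin{proof}
Choose $\xi$ with $c_i^\top\xi=1$, and take $y$ from Lemma~\ref{lem:series}(b). Root the tree at $i$. Call a node $v$ at depth $\ell\ge1$, with parent $w$, open, free or absorbing if $(v|w)$ has that property with $\rho=d-\ell$. We claim that
\begin{equation}\label{eq:pinned}
\ord y_v\ge r\ell+1\qquad\text{if $v$ has depth $\ell\ge1$ and is not open.}
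\end{equation}
We use downward induction on $\ell$. At depth $d+1$ we have $y_v=0$. Let $v$ have depth $\ell\le d$ and not be open. Then $v$ has an unactuated child $j$ that is not absorbing. So $j$ is not open and has no free child.

Let $\mc X$ be the set of proper descendants of $j$ that are reached from $j$ by stepping only onto open nodes. An open node that is not free is unactuated and has no free child. Going down from $j$, it follows that no node of $\mc X$ is free, and that $\mc X\subseteq\mc R$. The nodes of $\mc X$ have depth at most $d$. Each of their neighbors outside $\mc X$ is a node of depth greater than $\ell$ that is not open, so its series has order at least $r\ell+1$ by induction. Let $o$ be the least order of $y$ on $\mc X$. Equation \eqref{eq:row} gives
\[
o\ge r+\min\{o,\ r\ell+1,\ T\}.
\]
Since $r\ge1$ and $T\ge r\ell+1$, this forces $o\ge r\ell+1$.

Every neighbor $l\ne v$ of $j$ is in $\mc X$, or is a deeper node that is not open, or is outside $\ball_i(d+1)$. In each case $\ord y_l\ge r\ell+1$. By induction we also have $\ord(y_j/h_j)\ge r\ell+1$. Equation \eqref{eq:row} at $j$ reads
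\[
k_{jv}\,y_v=y_j/h_j-\sum_{l\ne v}k_{jl}\,y_l+O(q^T),
\]
and $k_{jv}\ne0$. This proves \eqref{eq:pinned}.

Finally, let $v$ be an unactuated neighbor of $i$. The constant term of $(Ky)_v$ is $k_{vi}\ne0$, so $\ord y_v=r$ by \eqref{eq:row}. By \eqref{eq:pinned}, $v$ must be open.
\end{proof}

We now pass from directed edges to nodes. Put $\psi(v)=\min_{w\sim v}\psi(v|w)$, with $\psi(v)=0$ for an isolated node. For $v\in\mc R$, put
\[
\alpha(v)=\min_{j\sim v}\varphi(j|v),\qquad \lambda(v)=\min\{\psi(v),\,1+\alpha(v)\}.
\]
We call $\lambda(v)$ the \emph{level} of $v$. By \eqref{eq:rec}, $\lambda(v)\le\beta(v|w)$ for all $w\sim v$. An unactuated node is \emph{passive} if $\lambda(v)=\psi(v)$, and \emph{driven} if $\lambda(v)<\psi(v)$. We set $\lambda^-(v)=\lambda(v)$ for passive nodes and $\lambda^-(v)=\lambda(v)-1=\alpha(v)$ for driven nodes.

\begin{lemma}\label{lem:levels}
\begin{enumerate}[(a)]
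\item Suppose that the network is $(d,T)$-localizable with $d\ge1$ and $T>rd$. If $v\in\mc R$ and $\ball_v(d+3)$ induces a tree, then $\lambda(v)\le\max\{d-2,1\}$.
\item For any $\mc G$ and $\mc A$, a node $v$ with $\psi(v)<\infty$ has at most one unactuated neighbor of level $\psi(v)$ or more.
\item For any $\mc G$ and $\mc A$, there is an injective map $s:\mc R\to\mc V$ with $\psi(s(v))\le\lambda^-(v)$ that fixes the passive nodes and sends each driven node to an actuated or driven node.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that some unactuated neighbor $w$ of $v$ has a neighbor $i\ne v$. Then $\ball_i(d+1)\subseteq\ball_v(d+3)$ induces a tree, and Lemma~\ref{lem:tree} gives $\lambda(v)\le\beta(v|w)\le\psi(w|i)-1\le d-2$. Otherwise every unactuated neighbor $w$ of $v$ has degree one. Then $\beta(w|v)=0$ for all of them, and $\lambda(v)\le\psi(v)\le1$.

(b) If $v$ is not isolated, choose $w$ with $\psi(v|w)=\psi(v)$. Every unactuated neighbor $j\ne w$ satisfies $\lambda(j)\le\beta(j|v)<\psi(v)$.

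(c) For each $v\in\mc R$ with $\alpha(v)<\infty$, fix a neighbor $\pi(v)$ with $\varphi(\pi(v)|v)=\alpha(v)$. Let $\mc D$ be the set of such $v$ with $\psi(v|\pi(v))\ge\alpha(v)$. It contains all driven nodes, and \eqref{eq:rec} gives
\[
\beta(v|\pi(v))\ge\alpha(v)\qquad\text{for }v\in\mc D .
\]
The map $\pi$ is injective on $\mc D$. Indeed, if distinct $v,v'\in\mc D$ had the same image $w$, then
\[
\alpha(v)=\varphi(w|v)\ge\psi(w|v)\ge1+\beta(v'|w)\ge1+\alpha(v'),
\]
and the same would hold with $v$ and $v'$ exchanged.

Next, let $v\in\mc D$ and suppose that $w=\pi(v)$ is unactuated. Then $\alpha(v)=\varphi(w|v)\ge1+\alpha(w)$. Since $\varphi(v|w)\ge1+\alpha(v)>\alpha(w)$, we have $\pi(w)\ne v$. Therefore $\psi(w|\pi(w))\ge1+\beta(v|w)>\alpha(w)$, and $w\in\mc D$.

It follows that, from a driven node $v$, the sequence $v,\pi(v),\pi^2(v),\dots$ stays in $\mc D$, with $\alpha$ strictly decreasing, until it reaches $\mc A$. Let $s(v)$ be its first term after $v$ that is actuated or driven, and let $v'$ be the preceding term. Then $\psi(s(v))\le\varphi(s(v)|v')=\alpha(v')\le\alpha(v)$. We recover $v$ from $s(v)$ by following $\pi$ backwards in $\mc D$ to the first driven node, so $s$ is injective on the driven nodes. Setting $s(v)=v$ on the passive nodes completes the proof.
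\end{proof}

Parts (b) and (c) assign to each unactuated node $v$ of finite level its own node $s(v)$, which has at most one neighbor of level $\lambda^-(v)$ or more. Large families of such nodes are rare in a random graph, and the more so when few levels are available.

\section{Actuator Cost on Sparse Random Networks}\label{sec:random}

In this section $\mc G$ is the random graph in which each pair of nodes is an edge independently with probability $p=\Delta/N$. We measure sets in the unit
\[
\kappa=N\ln\Delta/\Delta,\qquad\text{so that }p\kappa=\ln\Delta .
\]
Table~\ref{tab:profiles} defines the constants $\gamma_d$, together with the cascades that attain them. In every row $\gamma_d=a_1+\dots+a_m+a_P$. The sequence $\gamma_d$ is nondecreasing and tends to $2+\sqrt2$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
$d$&$m$&$(a_1,\dots,a_m)$&$a_P$&$\gamma_d$\\\hline
$1,2,3$&$0$&&$2$&$2$\\
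$4$&$1$&$(1)$&$\sqrt2$&$1+\sqrt2$\\
$5$&$2$&$(4/3,\,4/3)$&$0$&$8/3$\\
$6$&$2$&$(1,\,1)$&$\sqrt3-1$&$1+\sqrt3$\\
$\ge7$&$\lfloor(d-1)/2\rfloor$&$(1,\theta,\dots,\theta,1)$&$0$&$2+\sqrt{2-2/(m-1)}$
\end{tabular}
\caption{Optimal cascades, with $|\mc R_g|\approx a_g\kappa$ and $|\mc P|\approx a_P\kappa$. Here $\theta=\sqrt{2/((m-1)(m-2))}$.}
\label{tab:profiles}
\end{table}

\subsection{Existence of Large Cascades}

We use Talagrand's inequality in the following form \citep[Theorem 7.7.1]{alon2016}. Let $Y$ be an integer-valued function of independent coordinates that changes by at most one when one coordinate changes. Suppose that, for every integer $b\ge1$, whenever $Y\ge b$ there are at most $2b$ coordinates whose values alone imply $Y\ge b$. Then, for all $t>0$,
\begin{equation}\label{eq:talagrand}
\Pr(Y\le b-t)\,\Pr(Y\ge b)\le e^{-t^2/(8b)}.
\end{equation}

\begin{lemma}\label{lem:exist}
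Fix $d\ge1$ and $\varepsilon\in(0,1)$, and take $m$ and $a_P$ from Table~\ref{tab:profiles}. For all large $\Delta$, with high probability $\mc G$ contains an $m$-cascade of size at least $(\gamma_d-\varepsilon)\kappa$, which is pure if $a_P=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: an inequality.} We claim that, for real numbers $x_g,y_g\in[0,a_g]$ and $z\in[0,a_P]$,
\begin{equation}\label{eq:balance}
F:=\sum_{g\le g'}x_gy_{g'}+z\sum_gx_g+\frac{z^2}2-\sum_g(x_g+y_g)-z\ \le\ 0 .
\end{equation}
For $m=0$ this says $z^2/2\le z$ on $[0,2]$. For $m\ge1$ we have $a_1,a_m\ge1$ and $a_P\le\sqrt2$. Moving mass from any $x_g$ to $x_1$ does not decrease $F$. We may thus assume that either $x_1\ge1$, or $x_1<1$ and all other $x_g$ are zero. In the second case,
\[
F\le x_1(z-1)+z^2/2-z\le\max\{z^2/2-z,\ z^2/2-1\}\le0 .
\]
In the first case $F$ is nondecreasing in $z$ and in each $y_g$. Once these are maximal, it is nondecreasing in each $x_g$. So $F$ is at most its value at $x_g=y_g=a_g$, $z=a_P$. Substitution shows that this value is zero in each row of the table.

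\emph{Step 2: second moment.} Let $\eta=\varepsilon/6$. Form a template with $|\mc S_g|=|\mc R_g|=\lfloor(1-\eta)a_g\kappa\rfloor$, $|\mc P|=\lfloor(1-\eta)a_P\kappa\rfloor$ and fixed matchings. It has $w\le8\kappa$ nodes, and size $b\le4\kappa$. It requires the matched pairs to be edges, and certain other pairs to be non-edges. By \eqref{eq:balance}, any $v$ of its nodes span at most $(1-\eta)\kappa v$ required non-edges.

Let $Z$ count the injections of the template into $\mc V$ that meet all requirements. Take two independent uniform injections $\iota,\iota'$. Let $v$ be the number of nodes in both images, and let $e$ be the number of pairs that both require to be edges. For large $N$ we have $(1-p)^{-(1-\eta)\kappa}\le\Gamma:=\Delta^{1-\eta/2}$. Hence
\[
\mathbb E[Z^2]/(\mathbb EZ)^2\le\mathbb E\big[p^{-e}\,\Gamma^{v}\big].
\]
Fix $\iota$. Specify $e_0$ matched pairs of the template and $v_0$ further nodes. The probability that $\iota'$ sends these pairs onto matched pairs of $\iota$, and these nodes into the image of $\iota$, is at most $(w/(N-w)^2)^{e_0}(w/(N-w))^{v_0}$. We sum over all such specifications, with weight $(\Gamma^2/p)^{e_0}\Gamma^{v_0}$. Since $w\le N/2$ for large $\Delta$, this gives
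\[
\frac{\mathbb E[Z^2]}{(\mathbb EZ)^2}\le\exp\Big(\frac{w^2\Gamma^2}{p(N-w)^2}+\frac{w^2\Gamma}{N-w}\Big)\le\exp(\delta\kappa),\qquad \delta=384\,\Delta^{-\eta/2}\ln\Delta .
\]
By the Cauchy--Schwarz inequality, $\Pr(Z>0)\ge\exp(-\delta\kappa)$.

\emph{Step 3: concentration.} Let $Y$ be the largest size of an $m$-cascade in $\mc G$, restricted to pure ones if $a_P=0$. Number the nodes, and take as the $j$-th coordinate the set of edges from node $j$ to earlier nodes. Deleting a node and its partner, if any, from a cascade leaves a cascade. So one coordinate changes $Y$ by at most one. A cascade is certified by the coordinates of its nodes, whose number is at most twice its size. Thus \eqref{eq:talagrand} applies, and
\[
\Pr(Y\le b-\eta\kappa)\le\exp(\delta\kappa-\eta^2\kappa/32).
\]
This tends to zero once $\Delta$ is large enough that $\delta<\eta^2/32$. Finally, $b-\eta\kappa\ge(\gamma_d-6\eta)\kappa$ for large $N$.
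\end{proof}

\subsection{A Matching Upper Bound}

\begin{lemma}\label{lem:sparse}
Fix an integer $\Lambda\ge1$ and $\eta>0$. For all large $\Delta$, the following holds with high probability. Let $\mc W$ be any set of at most $10\kappa$ nodes, divided into at most $\Lambda$ classes. Let $\mc F$ be any set of unordered pairs of distinct nodes of $\mc W$ in which membership depends only on the classes of the two nodes. If at most $|\mc W|$ pairs in $\mc F$ are edges, then $|\mc F|\le\kappa|\mc W|+\eta\kappa^2$.
\end{lemma}

\begin{proof}
Let $w=|\mc W|\ge1$. Since $N/\kappa\le\Delta$ and $(\kappa/w)^w\le e^\kappa$, the number of choices of $\mc W$, the classes and $\mc F$ is at most
\[
2^{\Lambda^2}(e\Lambda N/w)^w\le2^{\Lambda^2}e^\kappa(e\Lambda\Delta)^w .
\]
If $|\mc F|>\kappa w+\eta\kappa^2$, then the number of edges in $\mc F$ is binomial with a mean $M$ that satisfies $(w+\eta\kappa)\ln\Delta\le M\le5w\ln\Delta$. By the Chernoff bound, it is at most $w$ with probability at most $e^{-M}(eM/w)^w$. Summing over $w$, the probability of a violation is at most
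\[
10\kappa\,2^{\Lambda^2}\exp\big(\kappa+10\kappa\ln(5e^2\Lambda\ln\Delta)-\eta\kappa\ln\Delta\big).
\]
For large fixed $\Delta$, this tends to zero as $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $\varepsilon\in(0,1)$. For all large $\Delta$, with high probability the following holds for every actuated set and every integer $D\ge1$: at most $(\gamma_{D+2}+\varepsilon)\kappa$ unactuated nodes have level at most $D$.
\end{lemma}

\begin{proof}
Choose $D_0$ with $\gamma_{D_0+2}\ge2+\sqrt2-\varepsilon/2$. We work on the event of Lemma~\ref{lem:sparse}, with $\eta$ small and $\Lambda$ large in terms of $\varepsilon$ alone. Write $\|\mc X\|=|\mc X|/\kappa$ for the \emph{mass} of a set. We count pairs in units of $\kappa^2$, and omit rounding errors of order $1/\kappa$.

Suppose that the claim fails. Then there is a set $\mc Q$ of unactuated nodes of level at most $D$ whose mass is $\mu=\gamma_{D+2}+\varepsilon<5$. Let $\mc Q_P$ be its passive part. Give each $v\in\mc Q$ the interval $[\lambda^-(v),\lambda(v)]\subseteq[0,D]$. Order $\mc Q$ by the midpoints of these intervals, breaking ties arbitrarily. Two nodes are \emph{linked} if their intervals meet and they are not both passive. An ordered pair $(v,v')$ is \emph{forward} if $v$ precedes $v'$. It is \emph{backward} if $v'$ precedes $v$ and the two are linked. In both cases $\lambda^-(v)\le\lambda(v')$.

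\emph{Step 1: the basic inequality.} To a forward or backward pair $(v,v')$ we assign the unordered pair $\{s(v),v'\}$, with $s$ from Lemma~\ref{lem:levels}(c). Its two nodes are distinct. Indeed, if $s(v)=v'\ne v$, then $v$ and $v'$ are both driven, and $\lambda(v')<\psi(s(v))\le\lambda^-(v)$, a contradiction.

The assignment is also injective. Since $s$ is injective, two different pairs $(v,v')$ and $(w,w')$ with the same image must have $s(v)=w'$ and $s(w)=v'$. Then
\[
\lambda^-(v)\le\lambda(v')\le\psi(s(w))\le\lambda^-(w)\le\lambda(w')\le\psi(s(v))\le\lambda^-(v).
\]
Equality holds throughout, so $v'$ and $w'$ are passive, and therefore $v=w'$ and $w=v'$. This is impossible, because two passive nodes form only one forward pair and no backward pair.

Let $D\le D_0$ and $\mc X,\mc Y\subseteq\mc Q$. Take $\mc W=s(\mc X)\cup\mc Y$. Let $\mc F$ consist of all pairs $\{s(v),v'\}$ of distinct nodes with $v\in\mc X$, $v'\in\mc Y$ and $\lambda^-(v)\le\lambda(v')$. Classify each node of $\mc W$ by two labels: $\lambda^-(v)$ if it is $s(v)$ for some $v\in\mc X$, and its level if it is in $\mc Y$. Either label may be absent. These at most $(D_0+2)^2$ classes determine $\mc F$. By Lemma~\ref{lem:levels}(b,c), $\mc F$ contains at most $|\mc X|\le|\mc W|$ edges. Let $\Pi(\mc X,\mc Y)$ be the number of forward and backward pairs in $\mc X\times\mc Y$. Lemma~\ref{lem:sparse} gives
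\begin{equation}\label{eq:basic}
\Pi(\mc X,\mc Y)\le\|\mc X\|+\|\mc Y\|-\|\mc X\cap\mc Y\cap\mc Q_P\|+\eta .
\end{equation}
Put $m=\lceil D/2\rceil$. For $g=1,\dots,m$, let $\mc Q_g$ be the set of driven nodes of $\mc Q$ with level $2g-1$ or $2g$. These sets partition $\mc Q\setminus\mc Q_P$, and any two nodes of the same $\mc Q_g$ are linked.

\emph{Step 2: $D\le4$.} Let $E$ be the number of unordered linked pairs, and let $\mu_P=\|\mc Q_P\|$. Applying \eqref{eq:basic} with $\mc X=\mc Y=\mc Q$ and with $\mc X=\mc Y=\mc Q_P$ gives
\begin{equation}\label{eq:full}
\mu^2/2+E+\mu_P\le2\mu+\eta,\qquad \mu_P^2/2\le\mu_P+\eta .
\end{equation}
If $D=2m$, we use $E\ge\sum_g\|\mc Q_g\|^2/2\ge\sum_g(\|\mc Q_g\|-1/2)$. Then $E+\mu_P\ge\mu-m/2$, and \eqref{eq:full} yields $\mu\le1+\sqrt{1+m}+O(\eta)$.

If $D=2m-1$, join two nodes of $\mc Q$ when they are linked or both passive. An independent set of this auxiliary graph has disjoint intervals, at most one of which is a single point. Since $[0,D]$ contains $2m$ integers, such a set has at most $m$ nodes. Tur\'an's theorem gives $E+\mu_P^2/2\ge\mu^2/(2m)$, and \eqref{eq:full} yields $\mu\le4m/(m+1)+O(\eta)$.

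For $D=1,2,3,4$, these bounds are $2$, $1+\sqrt2$, $8/3$ and $1+\sqrt3$, up to $O(\eta)$. Each contradicts the choice of $\mu$ when $\eta$ is small.

\emph{Step 3: $5\le D\le D_0$.} Now $m\ge3$. Split $\mc Q$ along the order into a first part $\mc I$ of mass $1$, a middle part $\mc M$ of mass $\sigma=\mu-2$, and a last part $\mc J$ of mass $1$. Let $\sigma_g=\|\mc M\cap\mc Q_g\|$ and $\sigma_P=\|\mc M\cap\mc Q_P\|$. With $\mc X=\mc I\cup\mc M$ and $\mc Y=\mc M\cup\mc J$, there are $1+2\sigma+\sigma^2/2$ forward pairs and at least $\sum_g\sigma_g^2/2$ backward pairs. So \eqref{eq:basic} gives
\begin{equation}\label{eq:middle}
\frac{\sigma^2}2+\sum_{g=1}^m\frac{\sigma_g^2}2+\sigma_P\le1+\eta .
\end{equation}
We now improve the terms with $g=1$ and $g=m$. If $\sigma_1>0$, then all driven nodes of $\mc I$ belong to $\mc Q_1$. Let $a$ be their mass, and add $\mc I$ to $\mc Y$. This adds $1/2$ forward pairs and at least $a^2/2+a\sigma_1$ backward pairs, while the right side of \eqref{eq:basic} grows by $a$. The net gain is at least
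\[
\frac12+\frac{a^2}2+a\sigma_1-a=\sigma_1-\frac{\sigma_1^2}2+\frac{(a+\sigma_1-1)^2}2 .
\]
Hence $\sigma_1^2/2$ may be replaced by $\sigma_1$ in \eqref{eq:middle}. In the same way, if $\sigma_m>0$, then adding $\mc J$ to $\mc X$ replaces $\sigma_m^2/2$ by $\sigma_m$. The two changes count disjoint sets of pairs, so they can be made together:
\[
\frac{\sigma^2}2+\sum_{g=2}^{m-1}\frac{\sigma_g^2}2+\sigma_1+\sigma_m+\sigma_P\le1+\eta .
\]
Take $\theta\le1$ as in Table~\ref{tab:profiles}. Using $\sigma_g^2/2\ge\theta\sigma_g-\theta^2/2$, we obtain
\[
\sigma^2/2+\theta\sigma-(m-2)\theta^2/2\le1+\eta .
\]
The left side increases with $\sigma$ and equals one at $\sigma=(m-2)\theta=\gamma_{D+2}-2$. Thus $\mu\le\gamma_{D+2}+O(\eta)$, a contradiction.

\emph{Step 4: $D>D_0$.} Again let $\mc X=\mc I\cup\mc M$ and $\mc Y=\mc M\cup\mc J$. Cut $\mc Q$ into $\Lambda'$ consecutive blocks of equal mass. Let $\mc F$ consist of the pairs $\{s(v),v'\}$ with $v\in\mc X$ in an earlier block than $v'\in\mc Y$. Labelling by block indices, $(\Lambda'+1)^2$ classes determine $\mc F$. As before, $\mc F$ contains at most $|\mc X|$ edges. It accounts for all forward pairs in $\mc X\times\mc Y$ except at most $\mu^2/(2\Lambda')$. Lemma~\ref{lem:sparse} therefore gives $\sigma^2/2\le1+\eta+25/(2\Lambda')$. For small $\eta$ and large $\Lambda'$, this contradicts $\sigma\ge\sqrt2+\varepsilon/2$.
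\end{proof}

\subsection{The Trade-off between Radius and Actuators}

We can now state the main result. The random event in it concerns only the graph, so the subsystems and weights may be chosen after the graph is drawn.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a $\Delta_0$ such that, for each fixed $\Delta\ge\Delta_0$, the graph $\mc G=G(N,\Delta/N)$ has the following property with high probability. For every network on $\mc G$ that satisfies Assumption~\ref{ass:scalar}, every radius $1\le d\le\frac13\log_\Delta N$, and every horizon $T>rd$,
\[
(\gamma_d-\varepsilon)\,\frac{N\ln\Delta}{\Delta}\ \le\ R^\star(d,T)\ \le\ (\gamma_d+\varepsilon)\,\frac{N\ln\Delta}{\Delta}.
\]
The lower bound is achieved by an actuated set that does not depend on the subsystems, the weights or the horizon.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$.

\emph{Lower bound.} Choose $d_0$ with $\gamma_{d_0}\ge2+\sqrt2-\varepsilon/2$. Apply Lemma~\ref{lem:exist} with $\varepsilon/2$ to each $d\le d_0$. By Lemma~\ref{lem:cascade} and Table~\ref{tab:profiles}, the resulting cascade makes every network on $\mc G$ that satisfies Assumption~\ref{ass:scalar} $(d,T)$-localizable for all $T$. For $d>d_0$, use the cascade found for $d_0$.

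\emph{Upper bound.} Let $\rho=\lfloor\frac13\log_\Delta N\rfloor+3$, and call $v$ \emph{good} if $\ball_v(\rho)$ induces a tree. If $v$ is not good, a breadth-first search from $v$ produces a path from $v$ on $j\le2\rho+1$ nodes whose last node has an additional edge to an earlier one. The probability of this is at most $\sum_{j\le2\rho+1}jN^{j-1}p^j=O(N^{-1/3}\ln N)$. By Markov's inequality, with high probability at most $\varepsilon\kappa/2$ nodes are not good.

Now take any actuated set for which the network is $(d,T)$-localizable, and let $D=\max\{d-2,1\}$, so that $\gamma_{D+2}=\gamma_d$. By Lemma~\ref{lem:levels}(a), every good unactuated node has level at most $D$. By Lemma~\ref{lem:upper} with $\varepsilon/2$, there are at most $(\gamma_d+\varepsilon/2)\kappa$ such nodes.
\end{proof}

The simplest way to localize is to let actuated nodes hold themselves at zero. Call $\mc A$ a \emph{cut placement} if, for every $i$, each path from $i$ that leaves $\ball_i(d)$ contains an actuated node other than $i$. This is the path condition of \citet{lebon2025}, imposed for all sources.

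\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, after increasing $\Delta_0$ if necessary, the following also hold with high probability.
\begin{enumerate}[(a)]
\item With fewer than $N-(\gamma_d+\varepsilon)\kappa$ actuated nodes, there are no data, of any length, for which \eqref{eq:data} is solvable at every node.
\item There is a set of at most $N-(\gamma_d-\varepsilon)\kappa$ actuated nodes for which D$^3$LMPC with complete data has the same optimal trajectories as centralized MPC with the same actuators, at every state that is nonzero at each actuated node.
\item The largest number of unactuated nodes in a cut placement lies between $(2-\varepsilon)\kappa$ and $(2+\varepsilon)\kappa$, for every radius in the stated range.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:data} and Theorem~\ref{thm:lossless}. For (c), the complement of an independent set is a cut placement for every $d\ge1$, so Lemma~\ref{lem:exist} with $m=0$ gives the lower bound. Conversely, in a cut placement the component of $i\in\mc R$ in the subgraph induced by $\mc R$ lies in $\ball_i(d)$. Hence the good unactuated nodes induce a forest. For any subset of them of mass $\mu\le10$, Lemma~\ref{lem:sparse} with one class gives $\mu^2/2\le\mu+\eta+o(1)$. Since only $o(N)$ nodes are not good, the upper bound follows for small $\eta$.
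\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Chains and Pendant Actuators}

\citet{d3lmpc} simulate a chain of swing equations with $d=2$ and $T=5$. Since $r=2$, this is the shortest horizon with $T>rd$. On a chain, actuating every $(d+1)$-th node is a cut placement, so the required fraction of actuators tends to zero as $d$ grows. Theorem~\ref{thm:main} shows that this does not carry over to random networks of the same subsystems. There, for any fixed actuated fraction below one and $\Delta$ large enough, no radius up to $\frac13\log_\Delta N$ is feasible at any horizon $T>2d$.

To see how cascades differ from cuts, take any graph of unactuated nodes and attach one actuated leaf to each node. This is a pure $1$-cascade, so the network is $(3,T)$-localizable for all $T$. Yet no actuator lies on any path between two unactuated nodes.

\subsection{Choice of the Radius}

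The first values of $\gamma_d$ are as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
$d$&$1$--$3$&$4$&$5$&$6$&$7$--$8$&$9$--$10$&$11$--$12$&$\to\infty$\\\hline
$\gamma_d$&$2$&$2.414$&$2.667$&$2.732$&$3$&$3.155$&$3.225$&$3.414$
\end{tabular}
\end{center}
In the setting of Theorem~\ref{thm:main}, and to leading order in $\Delta$, the second and third hops save no actuators. Neither does any even hop from the eighth on. Radius $7$ lets half again as many nodes go unactuated as radius $1$, and no radius in the range of the theorem gains more than a factor $1+1/\sqrt2$. Each hop, meanwhile, multiplies the typical size of the neighborhood whose data must be recorded by about $\Delta$.

\section{Conclusion}\label{sec:conclusion}

We have examined the localizability assumption behind data-driven localized MPC. With a block-diagonal input matrix, a feasible locality constraint leaves the noise-free MPC problem unchanged at every state that is nonzero at the actuated subsystems. For scalar couplings of a common relative degree on sparse random graphs of large mean degree, feasibility at horizons $T>rd$ requires actuating all but a fraction $(\gamma_d+o_\Delta(1))\ln\Delta/\Delta$ of the subsystems. This many also suffice, and we have computed $\gamma_d$ for every radius up to $\frac13\log_\Delta N$.

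These results concern exact localization over a finite horizon. They do not limit approximately localized controllers, and we make no claim that the responses of Lemma~\ref{lem:cascade} decay in time. The count is asymptotic in $\Delta$, and the proof that optimal cascades exist gives no efficient way to find them. The trade-off at small mean degree, and an algorithm that attains $\gamma_d$, remain open.

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2016)]{alon2016}
N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem[Amo~Alonso et~al.(2021)]{d3lmpc}
C.~Amo~Alonso, F.~Yang, and N.~Matni. Data-driven distributed and localized model predictive control. arXiv:2112.12229, 2021.

\bibitem[Anderson et~al.(2019)]{anderson2019}
J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni. System level synthesis. \emph{Annual Reviews in Control}, 47, 2019.

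\bibitem[Conger et~al.(2024)]{conger2024}
L.~Conger, Y.~Lin, A.~Wierman, and E.~Mazumdar. Characterizing controllability and observability for systems with locality, communication, and actuation constraints. arXiv:2403.18956, 2024.

\bibitem[Dion et~al.(2003)]{dion2003}
J.-M. Dion, C.~Commault, and J.~van~der Woude. Generic properties and control of linear structured systems: a survey. \emph{Automatica}, 39(7), 2003.

\bibitem[Frieze(1990)]{frieze1990}
A.~M. Frieze. On the independence number of random graphs. \emph{Discrete Mathematics}, 81(2), 1990.

\bibitem[Hogben et~al.(2012)]{hogben2012}
L.~Hogben, M.~Huynh, N.~Kingsley, S.~Meyer, S.~Walker, and M.~Young. Propagation time for zero forcing on a graph. \emph{Discrete Applied Mathematics}, 160, 2012.

\bibitem[Kalinowski et~al.(2019)]{kks2019}
T.~Kalinowski, N.~Kam\v{c}ev, and B.~Sudakov. The zero forcing number of graphs. \emph{SIAM Journal on Discrete Mathematics}, 33(1), 2019. arXiv:1705.10391.

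\bibitem[Karp and Sipser(1981)]{karp1981}
R.~M. Karp and M.~Sipser. Maximum matchings in sparse random graphs. In \emph{22nd Annual Symposium on Foundations of Computer Science}, 1981.

\bibitem[Lebon and Altafini(2025)]{lebon2025}
L.~C.~G. Lebon and C.~Altafini. Geometric control theory over networks: minimal node cardinality disturbance decoupling problems. arXiv:2510.16689, 2025.

\bibitem[Li and Amo~Alonso(2023)]{li2023}
J.~S. Li and C.~Amo~Alonso. Global performance guarantees for localized model predictive control. arXiv:2303.11264, 2023.

\bibitem[Monshizadeh et~al.(2014)]{monshizadeh2014}
N.~Monshizadeh, S.~Zhang, and M.~K. Camlibel. Zero forcing sets and controllability of dynamical systems defined on graphs. \emph{IEEE Transactions on Automatic Control}, 59(9), 2014.

\bibitem[Wang et~al.(2018)]{wang2018}
Y.-S. Wang, N.~Matni, and J.~C. Doyle. Separable and localized system-level synthesis for large-scale systems. \emph{IEEE Transactions on Automatic Control}, 63(12), 2018.

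\bibitem[Wang et~al.(2019)]{wang2019}
Y.-S. Wang, N.~Matni, and J.~C. Doyle. A system-level approach to controller synthesis. \emph{IEEE Transactions on Automatic Control}, 64(10), 2019.

\bibitem[Willems et~al.(2005)]{willems2005}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor. A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4), 2005.

\bibitem[Xue and Matni(2021)]{xue2021}
A.~Xue and N.~Matni. Data-driven system level synthesis. In \emph{Learning for Dynamics and Control}, 2021. arXiv:2011.10674.

\bibitem[Zhou and Matias(2026)]{zhou2026}
C.~Zhou and J.~Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.

\end{thebibliography}

\end{document}
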